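# The Price of Unifying Clustered and Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wu and Wang introduced a bandit model in which many users switch among a few shared reward parameters. Their regret bound adds the cost of learning the parameters to the cost of following the users. We show that without their context regularity assumption these costs need not add, because users may choose when to return in response to what they are shown. With $K$ fixed arms, $m\ge3$ parameters and $\Gamma$ stationary periods, all scheduled in advance, the minimax regret over $T$ rounds is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{K\Gamma T},\ \sqrt{mKT}+(m\Gamma)^{1/3}T^{2/3}\Big\}.$$

Clustering alone and non-stationarity alone both admit regret $\tilde O(\sqrt{m(K+\Gamma)T})$. The unified problem is therefore polynomially harder than either. At long horizons, sharing observations gives no polynomial gain, even with two users, two parameters, Gaussian noise and an arrival rule known to the learner.

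## 1 Introduction

A recommender can save exploration by transferring what it learns between similar users, or by remembering a preference that later returns. Li, Wu and Wang (2020) treat both savings in one model. Each user has a piecewise constant linear reward parameter in $\mathbb R^d$, and only $m$ parameters occur among the $\Gamma$ stationary periods of all users. They state a regret bound of $\tilde O(d\sqrt{mT}+C\Gamma)$ for their algorithm DyClu. The first term pays for learning each parameter once, and the second for recognizing it in each period.

That bound assumes that arms are random and diverse enough to make exploration automatic. With a fixed catalog of $K$ arms the learner must pay to explore. The natural extension is then $\sqrt{mKT}+\sqrt{m\Gamma T}$, in which the cost per period does not depend on the catalog size. This rate is attainable if users never change, and also if there is only one user.

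We show that it is unattainable in the unified model. Change points are fixed in time, but the learner observes a user only when that user visits, and visits may depend on earlier recommendations. A user can leave just as the learner starts examining a new preference and return after it has expired. Such an absence is harmless if the preference never expires, and impossible if a single user occupies every round.

We determine the cost of this effect, up to logarithmic factors, in all of $K$, $m$, $\Gamma$ and $T$. The lower bound hides informative absences among uninformative ones. The matching algorithm explores an arm more often when its trials have been interrupted by unusually long absences. Both arguments rest on the fact that every absence uses up time, and this is the source of the $T^{2/3}$ term.

## 2 Related work

**Non-stationary bandits.** With $\Gamma$ periods and no recurrence, the optimal regret is $\tilde\Theta(\sqrt{K\Gamma T})$ (Auer et al., 2002). Recurrence was studied under full information by Bousquet and Warmuth (2002), and for several interleaved tasks by Herbster et al. (2020). Zheng et al. (2019) and Azizi et al. (2022) consider bandit feedback, and Gafni et al. (2026) consider mean tracking.

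Our construction builds on two known devices. Garivier and Moulines (2011) hide a temporary improvement of a poor arm. Marinov and Zimmert (2021) and Qian and Wei (2026) let an adaptive adversary withdraw the improvement once the learner examines it. In our model the rewards cannot adapt. Only the arrivals can, and the learner sees them. This restriction changes the minimax rate.

**Online clustering of bandits.** Gentile et al. (2014) introduced the context assumption used by DyClu. Li et al. (2025) point out that the papers using it give no distribution satisfying its variance condition, and they remove that condition for stationary users.

The closest results to ours concern $n$ stationary users with i.i.d. arrivals and fixed arms. Lee et al. (2023) proved a lower bound of order $\sqrt{m(K+n)T}$, and Lu and Zhang (2026) matched it up to logarithmic factors. Users who leave or return in response to recommendations appear in Wu et al. (2017) and Ben-Porat et al. (2022), where the objective is engagement.

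Our algorithm borrows randomly scheduled checks at several accuracies from Auer et al. (2019) and Wei and Luo (2021). Early stopping against a baseline is also used by Lu and Zhang (2026). Allocation by a self-reinforcing urn is classical (Wei and Durham, 1978). The rule that reinforces overdue trials is the new ingredient.

## 3 Methodology

We first specify the model and construct the hard instances. We then give the algorithm and compare the resulting rate with the special cases. Throughout, $c$ and $C$ denote positive universal constants, and $\tilde O$ hides powers of $\log(2T)$.

### 3.1 Problem formulation

There are $n$ users and $K\ge2$ fixed arms $\mathbf x_1,\dots,\mathbf x_K$ in the unit ball of $\mathbb R^d$. Before the interaction, the environment fixes a *schedule* $(\theta_{i,t})_{i\le n,\,t\le T}$ taking at most $m$ distinct values in the unit ball. A *period* of user $i$ is a maximal interval of rounds on which $\theta_{i,t}$ is constant. There are at most $\Gamma$ periods over all users, so $n\le\Gamma$.

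In round $t$, an *arrival rule* selects a user $i_t$ as a possibly randomized function of the past users, arms and rewards. The learner sees $i_t$, chooses $a_t\in[K]$ and receives

$$y_t=\mu_t(a_t)+\eta_t,\qquad \mu_t(a)=\mathbf x_a^\top\theta_{i_t,t}.$$

The noise $\eta_t$ is conditionally centered and 1-sub-Gaussian. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$

Let $R^*(K,m,\Gamma,T)$ be the minimax value of $\mathbb E R_T$ for a learner that knows these four numbers. The maximum ranges over $n$, $d$, the arms, the schedule, the noise and the arrival rule.

Li, Wu and Wang allow an arbitrary user in each round, which we take to include dependence on the past. Proposition 5 covers arrivals fixed in advance. They count periods only along each user's visits. Their count is never larger than ours, so our lower bounds hold for it too.

### 3.2 Hiding changes behind absences

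Assume $K\ge5$ and $16\le\Gamma\le T$, and put $k=K-1$. The arms are the standard basis of $\mathbb R^K$. Arm $K$ is the *default*, and the arms in $[k]$ are *ordinary*. Define

$$\phi_0=\tfrac14e_K,\qquad \phi_j^{\pm}=\phi_0\pm\tfrac12e_j\quad(j\in[k]).$$

Choose integers $1\le r,b\le k/4$ with $b\le T/\Gamma$, and set

$$q=\tfrac18\sqrt{b\Gamma/T},\qquad W=\lceil b/q\rceil,\qquad D=\lfloor T/W\rfloor .$$

Since $W\le 2b/q$, we have $T/W\ge\frac1{16}\sqrt{\Gamma T/b}\ge1$. Hence

$$q\le\tfrac18,\qquad qW\ge b,\qquad Dq\le\Gamma/64,\qquad Db\ge\sqrt{b\Gamma T}/32. \tag{1}$$

**Schedule.** Divide the first $DW$ rounds into $D$ *days* of length $W$. Draw a uniformly random $r$-subset $J\subset[k]$. For each day $s$, independently:

- *flag* each ordinary arm independently with probability $q/r$;
- draw a sign $\xi_s$, which is either uniform or always $+$, as specified later.

The day is *special* if some arm of $J$ is flagged. On a special day, user 1 has parameter $\phi_j^{\xi_s}$, where $j$ is the smallest flagged arm of $J$. In all other rounds user 1 has $\phi_0$. User 2 always has $\phi_0$.

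**Arrivals.** User 1 arrives in every round of a day until it *quits* for that day. User 2 fills all remaining rounds. Quitting is decided after a reward has been generated. We use two types of rule, neither of which consults the signs:

- **Type I.** User 1 quits exactly when shown a flagged arm.
- **Type II.** Here $r=1$, and the rule does not consult a day's flags before the arm in $J$ is shown to user 1 on that day.

The *record* consists of all users, arms, rewards and quitting decisions. Let $P_J$ be its law given $J$. Let $X_s$ be the set of ordinary arms shown to user 1 on day $s$.

Unless user 1 quits early, a learner that does not know $J$ must either try about $b$ arms each day or risk missing a special day. The next lemma makes this precise.

**Lemma 1.** *Fix a learner and a rule of either type. Suppose there is a law $Q$ on records, not depending on $J$, such that*

$$\mathbb E_J\,\mathrm{TV}(P_J,Q)\le\tfrac18,\qquad Q\big(\text{user 1 quits on day }s\text{ and }|X_s|<b\big)\le\tfrac12\quad\text{for all }s. \tag{2}$$

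*Then some schedule with at most $\Gamma$ periods, combined with this rule, gives $\mathbb E R_T\ge2^{-14}\sqrt{b\Gamma T}$.*

*Proof of Lemma 1.* For fixed $J$, define two events determined by the record:

$$A_s=\{|X_s\setminus J|\ge b/2\},\qquad B_s=\{\text{no quitting on day }s,\ |J\setminus X_s|\ge r/2\}.$$

On $A_s$ the regret of day $s$ is at least $b/8$, because ordinary arms outside $J$ have mean $0$.

Now condition on $J$, on everything from earlier days, and on a record of day $s$ in $B_s$. Under either type of rule, no flagged arm of $J$ was shown to user 1 that day. The likelihood of the day's record therefore depends neither on the flags of $J\setminus X_s$ nor on $\xi_s$, so these retain their prior law. The day is thus special with sign $+$ with conditional probability at least

$$\tfrac12\big(1-(1-q/r)^{r/2}\big)\ge q/8.$$

In that case the best arm is never shown, and each of the $W$ rounds costs at least $1/4$. By (1), the conditional expected regret of the day is at least $b/32$ on $A_s\cup B_s$.

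Next fix a record and let $J$ be uniform and independent of it. Then $\mathbb E|X_s\cap J|=|X_s|r/k$.

- If $|X_s|\ge b$, this mean is at most $|X_s|/4$. By Markov's inequality, $A_s$ has probability at least $1/2$.
- If $|X_s|<b$ and user 1 does not quit, the mean is at most $r/4$. Then $B_s$ has probability at least $1/2$.

By (2), it follows that $\mathbb E_JQ(A_s\cup B_s)\ge1/4$, and hence $\mathbb E_JP_J(A_s\cup B_s)\ge1/8$.

Finally, truncate the schedule by using $\phi_0$ after the first $Z_0=\lfloor\Gamma/2\rfloor-1$ special days. This leaves at most $2Z_0+2\le\Gamma$ periods. The original and truncated interactions agree through day $s$ unless at least $Z_0$ earlier days are special. That event is determined before day $s$ and has probability at most $Dq/Z_0\le1/16$.

Each day of the truncated interaction therefore has expected regret at least $\frac b{32}(\frac18-\frac1{16})=b/512$. Sum over days, apply (1), and fix a realization of $J$, the flags and the signs attaining at least the average. ∎

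With binary rewards, the set $J$ can be hidden perfectly.

**Theorem 2.** *Let $K\ge5$, $16\le\Gamma\le T$ and $3\le m\le K$. For every learner there is an environment with two users and rewards in $\{-1,1\}$ such that*

$$\mathbb E R_T\ge c\min\big\{T,\ \sqrt{K\Gamma T},\ (m\Gamma)^{1/3}T^{2/3}\big\}.$$

*Proof of Theorem 2.* Use uniform signs and the Type I rule, with

$$r=\min\Big\{\Big\lfloor\frac{m-1}2\Big\rfloor,\Big\lfloor\frac k4\Big\rfloor\Big\},\qquad b=\Big\lfloor\min\Big\{\frac k4,\ \frac T\Gamma,\ \Big(\frac{r^2T}\Gamma\Big)^{1/3}\Big\}\Big\rfloor .$$

Then $r\ge cm$ and $b\ge1$, and at most $2r+1\le m$ parameters occur. Rewards in $\{-1,1\}$ have 1-sub-Gaussian noise.

Let $Q$ be the law of the record when both users always have $\phi_0$ and the arrival rule is unchanged. We claim that $P_J=Q$.

Condition on $J$ and all flags. On a special day, exactly one arm has a mean different from its mean under $\phi_0$. This arm is flagged, so it is shown to user 1 at most once that day. Before that showing, nothing observed depends on $\xi_s$. Averaging over $\xi_s$ makes the reward a fair sign, exactly as under $\phi_0$. This proves the claim.

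Under $Q$, each newly shown ordinary arm causes quitting with probability $q/r$. The second probability in (2) is therefore at most $bq/r\le1/8$. Lemma 1 and the choice of $b$ give the result. ∎

The effect persists with the Gaussian noise of the original model. It also persists when the arrival rule has no private information.

**Theorem 3.** *Let $K\ge5$ and $16\le\Gamma\le T$. Consider two users, $m=2$ and $N(0,1)$ noise.*

*(a) If $\Gamma\le K$ or $T\ge K\Gamma^3$, then for every learner some environment gives*

$$\mathbb E R_T\ge c\min\big\{\sqrt{K\Gamma T},\ \Gamma^{1/3}T^{2/3}\big\}.$$

*(b) If $T\ge\Gamma^3/K^2$, there is a deterministic arrival rule, depending only on $K,\Gamma,T$ and the observed history, such that for every learner some schedule gives*

$$\mathbb E R_T\ge c\min\big\{T,\ \sqrt{K\Gamma T},\ (K\Gamma)^{1/5}T^{3/5}\big\}.$$

*For $T\ge(K\Gamma)^3$ this bound is $c\sqrt{K\Gamma T}$.*

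The proof is in Appendix B. Under the rule in (b), user 1 takes a break once an ordinary arm has performed surprisingly well.

These instances satisfy the detectability and separation assumptions of Li, Wu and Wang with constant margins. Every change moves at least a $1/K$ fraction of the arms by at least $1/2$, and distinct parameters are at distance at least $1/2$.

They also extend to i.i.d. arms with full-rank second moment. Offer $\lceil d\ln(dT^2)\rceil$ uniform draws from the $d=K$ basis vectors in each round. With probability at least $1-1/T$, every pool contains the whole basis, so the lower bounds change by at most $2$. The variance condition in their third assumption fails, so our results do not contradict their theorem. They limit how far it can be extended.

### 3.3 Algorithm

Each user has an *incumbent* arm, which is occasionally compared with a *challenger* in a *trial*. Challengers are drawn from an urn shared by all users. Opening a trial adds a ball for its challenger. This ball is removed when the trial closes, unless it has been made *permanent*.

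Let $\lambda=\lceil\log_2T\rceil+1$ and $\Lambda=1024\lambda^3$. The inputs are an accuracy $\varepsilon=2^{1-H}\in[T^{-1/2},1]$, where $H$ is an integer, and a positive multiple $N$ of $\Lambda/\varepsilon$. For each *level* $h=0,\dots,H-1$, put

$$\delta_h=2^{-h},\qquad \ell_h=\Lambda/\delta_h^2,\qquad \pi_h=\varepsilon/\delta_h,\qquad N_h=N/\delta_h .$$

Then $H\le\min\{\lambda,T\}$, $\pi_h\le1$, and $\ell_h$ divides $N_h$. Each user's visits are divided into consecutive level-$h$ *blocks* of $\ell_h$ visits. Blocks of different levels are nested.

**Algorithm 1 (UrnTrial).** Start with one permanent ball per arm, and make arm 1 every user's incumbent. Suppose round $t$ is the $u$-th visit of its user, whose visits so far occurred in rounds $t_1<\dots<t_u=t$. Apply the following steps to this user's trials.

1. **Overdue trials.** An open level-$h$ trial that began at visit $v>N_h$ is *overdue* if $t-t_v>t_v-t_{v-N_h}$. Make the ball of every overdue trial permanent.
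2. **Opening.** For each level $h$ whose block starts now, open a trial with probability $\pi_h$. Draw its challenger by sampling a ball uniformly with replacement. Add a new ball for this arm and set the trial's score to $0$.
3. **Play.** Draw a uniform level $h_t$ and an independent uniform sign $\zeta_t$. If level $h_t$ has an open trial and $\zeta_t=1$, play its challenger. Otherwise play the incumbent. If that level has an open trial, add $2H\zeta_ty_t$ to its score.
4. **Early stopping.** Close every level-$h$ trial whose score is at most $-\ell_h\delta_h/2$.
5. **Wins.** Among open trials whose block ends now and whose score is at least $\ell_h\delta_h/2$, the one with the smallest level $h$ *wins*. If there is a winner:
   - if the user had fewer than four level-$h$ wins in the previous $N_h$ visits, make the balls of all its open trials permanent;
   - make the winning challenger the incumbent and close all the user's trials.
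6. **Expiry.** Close every remaining trial whose block ends now.

Step 1 addresses the construction of Section 3.2. It marks a trial that has taken longer than the $N_h$ visits preceding it. Only logarithmically many level-$h$ trials can be overdue per $N_h$ visits, because each doubles an elapsed time. If a change reaches a trial before it is overdue, then the time remaining until that change has halved over the preceding $N_h$ visits. Such a halving can occur only logarithmically often per period.

### 3.4 Regret analysis

In the analysis, each period costs $\tilde O(N)$ and the urn holds $\tilde O(K+\Gamma+T/N)$ balls. Reinforcement limits the remaining cost of finding best arms to $\tilde O(m/\varepsilon)$ times the urn size. Exploration costs $O(\varepsilon T)$. Balancing these terms matches Theorem 2.

**Theorem 4.** *Let $3\le m\le\min\{K,\Gamma\}$ and*

$$\Psi=\min\Big\{T,\ \sqrt{K\Gamma T},\ \sqrt{mKT}+(m\Gamma)^{1/3}T^{2/3}\Big\}.$$

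*Then*

$$c\,\Psi\ \le\ R^*(K,m,\Gamma,T)\ \le\ C\,\Psi\log^6(2T).$$

*The lower bound uses at most two users. The upper bound holds for any number of users and every $m\ge1$. It requires only that some set of $m$ arms contain a best arm for every period.*

The proof is in Appendix C. To make the comparison with the special cases self-contained, Appendix D derives the following bounds from the same analysis.

**Proposition 5.** *(a) If no user's parameter changes, or if the arrivals are fixed in advance, expected regret $\tilde O(\sqrt{m(K+\Gamma)T})$ is attainable.*

*(b) If each user's gaps between consecutive visits differ by at most a known factor $\beta$, expected regret $\tilde O\big(\sqrt{m(K+\Gamma)T}+(m\beta)^{1/4}\sqrt{\Gamma T}\big)$ is attainable.*

**Case 1: Clustering alone.** With $n$ stationary users, the regret is $\tilde O(\sqrt{m(K+n)T})$ under any arrival rule. This is the rate that Lu and Zhang (2026) obtain for i.i.d. arrivals.

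**Case 2: Non-stationarity alone.** With one user, the arrivals are fixed and the regret is $\tilde O(\sqrt{m(K+\Gamma)T})$. The same holds for many users served in round robin.

**Case 3: Both, at intermediate horizons.** When $\max\{m\Gamma,\ mK^3/\Gamma^2\}\le T\le K^3\Gamma/m^2$, the minimax regret is $\tilde\Theta((m\Gamma)^{1/3}T^{2/3})$. For example, take $m=3$ and $K=\Gamma=T^{1/3}$. Each special case has regret $\tilde O(T^{2/3})$, while the unified problem has regret $\tilde\Theta(T^{7/9})$.

**Case 4: Both, at long horizons.** When $T\ge K^3\Gamma/m^2$, the minimax regret is $\tilde\Theta(\sqrt{K\Gamma T})$, as if every period had its own parameter. Our instances have $d=K$. Taking $\Gamma$ and $T$ to be large powers of $d$ therefore rules out, for every $\alpha>0$, any general bound of the form

$$\tilde O\big(\mathrm{poly}(d,m)\sqrt T+d^{1/2-\alpha}\,\mathrm{poly}(m)\sqrt{\Gamma T}\big).$$

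## 4 Conclusion

When arrivals react to recommendations, clustering and non-stationarity together create a cost that neither has alone. For fixed arms and sub-Gaussian noise, we determined the minimax regret up to logarithmic factors at every horizon.

Several questions remain. For exactly Gaussian noise, our bounds need not match when $m$ grows, or when $K<\Gamma$ and $T<K\Gamma^3$. For a known arrival rule, we do not know whether the $T^{3/5}$ term is tight. The algorithm also needs $m$, $\Gamma$ and $T$, and it does not exploit features when $d\ll K$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
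- O. Ben-Porat, L. Cohen, L. Leqi, Z. Lipton and Y. Mansour. Modeling attrition in recommender systems with departing bandits. *AAAI*, 2022.
- O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- T. Gafni, G. Iyengar and A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- C. Gentile, S. Li and G. Zappella. Online clustering of bandits. *ICML*, 2014.
- M. Herbster, S. Pasteris and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- C. Li, Q. Wu and H. Wang. Unifying clustered and non-stationary bandits. arXiv:2009.02463, 2020.
- Z. Li, M. Liu, X. Dai and J. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. *ICLR*, 2025.
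- C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- L. J. Wei and S. Durham. The randomized play-the-winner rule in medical trials. *JASA*, 1978.
- Q. Wu, H. Wang, L. Hong and Y. Shi. Returning is believing: Optimizing long-term user engagement in recommender systems. *CIKM*, 2017.
- K. Zheng, H. Luo, I. Diakonikolas and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $D,\ W$ | number and length of days in the lower bound |
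| $J,\ X_s$ | hidden arms; ordinary arms shown to user 1 on day $s$ |
| $\delta_h,\ \ell_h,\ \pi_h,\ N_h$ | accuracy, block length, opening probability and look-back length at level $h$ |
| $I_t$ | incumbent of user $i_t$ at the start of round $t$ |
| $G_t$ | the incumbent's gap, $\max_a\mu_t(a)-\mu_t(I_t)\in[0,2]$ |
| $\mathcal G$ | $\sum_{t\le T}G_t$ |
| $\omega^*$ | largest number of balls ever in the urn |

## Appendix B. Proof of Theorem 3

Take $r=1$ and all signs equal to $+$. Write $J=\{j\}$ and $P_j=P_J$. Only $\phi_0$ and $\phi_j^+$ occur.

Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation under $N(0,1)$ and $N(1/2,1)$. Their likelihood ratio is $L(y)=e^{y/2-1/8}$, and $\mathbb E_0L^2=\mathbb E_1L=e^{1/4}$.

Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, every nonnegative random variable $V$ with mean $1$ satisfies

$$\mathbb E\big[-\ln(1-q+qV)\big]\le q^2\,\mathbb E(V-1)^2. \tag{3}$$

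By the inequalities of Pinsker and Jensen, the first condition in (2) follows from

$$\frac1k\sum_{j=1}^k\mathrm{KL}(Q\,\|\,P_j)\le\frac1{32}. \tag{4}$$

### B.1 Proof of part (a)

Put $b=\lfloor\min\{k/4,(T/\Gamma)^{1/3}\}\rfloor$ and

$$g(y)=\frac{qL(y)}{1-q+qL(y)}.$$

User 1 may quit only when an ordinary arm $a$ is shown to it for the first time that day. If $a=j$, it quits exactly when $j$ is flagged. If $a\ne j$ and the reward is $y$, it quits with probability $g(y)$. This rule is of Type II.

Under $Q$, let both users always have $\phi_0$, and let the first showing of every ordinary arm cause quitting with probability $g(y)$. Two applications of Jensen's inequality give

$$q\ \ge\ \mathbb E_0g\ =\ q\,\mathbb E_1\frac1{1-q+qL}\ \ge\ \frac q{1-q+qe^{1/4}}\ \ge\ \frac q2 .$$

The second probability in (2) is therefore at most $bq\le1/8$. The probability of quitting on day $s$ equals $\mathbb E_0g\cdot\mathbb E_Q|X_s|$, so $\mathbb E_Q|X_s|\le\min\{k,2/q\}$.

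Under $P_j$, the first reward of arm $j$ from user 1 on a given day has density $1-q+qL$ relative to $N(0,1)$. By Bayes' rule, the user then quits with probability $g(y)$, as under $Q$. If it stays, the day is not special.

Thus the conditional laws under $Q$ and $P_j$ differ only at this first reward. The chain rule and (3) give

$$\mathrm{KL}(Q\|P_j)\le(e^{1/4}-1)q^2\sum_sQ(j\in X_s).$$

Averaging over $j$ and using (1) bounds the left side of (4) by $\frac{0.3}{64}\Gamma\min\{q,2/k\}$. If $\Gamma\le K$, then $2\Gamma/k\le2.5$. If $T\ge K\Gamma^3$, then $q\Gamma\le1/8$. In both cases (4) holds, and Lemma 1 applies. ∎

### B.2 Proof of part (b)

Put

$$b=\big\lfloor\min\{k/4,\ T/\Gamma,\ (K^2T/\Gamma^3)^{1/5}\}\big\rfloor\ge1.$$

For each ordinary arm, maintain the product of $L(y)$ over the rewards it has produced for user 1 on the current day. User 1 quits as soon as one product reaches $2b$. This rule uses only observed data, so it is of Type II. Let $L_{s,j}$ be the final product for arm $j$ on day $s$.

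Let $Q$ be the law of the record under the constant schedule $\phi_0$ and the same rule. This is itself an admissible environment. If $\sum_s\mathbb E_Q|X_s|\ge Db$, its regret is at least $Db/4$ and we are done by (1). So assume the reverse inequality.

Under $Q$, each product is a nonnegative martingale that equals $1$ when its arm is first selected. By Ville's inequality, it reaches $2b$ with conditional probability at most $1/(2b)$. A union bound over the first $b-1$ distinct ordinary arms gives the second condition in (2).

It remains to prove (4). Under $\mathbb E_1$, the variable $\ln L$ is Gaussian with positive mean. A Gaussian has increasing hazard rate, so its excess over a threshold, conditioned on exceeding it, decreases stochastically with the threshold. Hence, for $x\ge1$,

$$\mathbb E_1[L/x\mid L\ge x]\le\mathbb E_1[L\mid L\ge1]\le2e^{1/4}<3 .$$

Equivalently, $\mathbb E_0[L^2\mathbf 1\{L\ge x\}]\le3x\,\mathbb E_0[L\mathbf 1\{L\ge x\}]$.

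Apply this at each showing of $j$ to user 1, with $x$ equal to $2b$ divided by the current product. At most one showing per day crosses the threshold, so summing gives

$$\mathbb E_Q\big[L_{s,j}^2\mathbf 1\{L_{s,j}\ge2b\}\big]\le6b\,\mathbb E_Q\big[L_{s,j}\mathbf 1\{L_{s,j}\ge2b\}\big].$$

Below the threshold, $L_{s,j}^2\le2bL_{s,j}$. Also $\mathbb E_QL_{s,j}=1$, and $L_{s,j}=1$ when $j\notin X_s$. Therefore

$$\mathbb E_Q(L_{s,j}-1)^2\le\mathbb E_Q\big[L_{s,j}^2\mathbf 1\{j\in X_s\}\big]\le6b\,\mathbb E_Q\big[L_{s,j}\mathbf 1\{j\in X_s\}\big]=6b\,Q(j\in X_s).$$

The likelihood ratio of the whole record is $dP_j/dQ=\prod_s(1-q+qL_{s,j})$. By (3) and (1), the left side of (4) is at most

$$\frac{6b^2q^2D}k\le\frac6{512}\cdot\frac{b^{5/2}\Gamma^{3/2}}{k\sqrt T}\le\frac{6K}{512k}<\frac1{32}.$$

Lemma 1 completes the proof. Its truncation of the schedule leaves the arrival rule unchanged. ∎

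## Appendix C. Proof of Theorem 4

We first complete the lower bound. For the upper bound, we reduce regret to the incumbents' gaps, bound those gaps by the urn size, and then bound the urn size.

### C.1 The lower bound

Lemma 11 with $(\kappa,S)=(K,m)$ and with $(\kappa,S)=(2,\Gamma)$ gives

$$R^*\ge c\min\{T,\sqrt{mKT}\},\qquad R^*\ge c\min\{T,\sqrt{\Gamma T}\}.$$

If $\Gamma<16$, the first bound is at least a constant multiple of $\Psi$. If $K<5$ or $T<\Gamma$, the second is. In all other cases, combine the first bound with Theorem 2. ∎

### C.2 The cost of trials

The *advantage* of a trial with challenger $a$ is the sum of $\mu_t(a)-\mu_t(I_t)$ over its visits so far. Let $\mathcal E$ be the event that, for every level $h$, the score of every level-$h$ trial always stays within $\ell_h\delta_h/4$ of its advantage.

**Lemma 6.** *We have $\mathbb P(\mathcal E^c)\le2/T^2$ and*

$$\mathbb E R_T\le\mathbb E\mathcal G+\varepsilon T+\Gamma\Lambda/\varepsilon+2.$$

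*Proof of Lemma 6.* At each visit, a trial's score increment has conditional mean $\mu_t(a)-\mu_t(I_t)$. Its noise part is sub-Gaussian with variance proxy $4H^2$, given $h_t$ and $\zeta_t$. Its remaining part lies in $[-2H,2H]$. The centered increment thus has variance proxy $8H^2$.

By Lemma 10, a given trial violates the bound with probability at most $2e^{-\Lambda/(256H^2)}\le2T^{-4}$. A union bound over the $TH$ pairs of opening round and level proves the first claim.

Just before Step 3, the conditional mean of $\mu_t(I_t)-\mu_t(a_t)$ equals $1/(2H)$ times the sum of $\mu_t(I_t)-\mu_t(a)$ over the user's open trials. So $\mathbb E[R_T-\mathcal G]$ is $-1/(2H)$ times the expected sum of all final advantages.

Before its last visit, a level-$h$ trial has score above $-\ell_h\delta_h/2$. On $\mathcal E$, its final advantage is therefore at least $-\frac34\ell_h\delta_h-2\ge-\ell_h\delta_h$. The expected number of level-$h$ trials is at most $\pi_h(T/\ell_h+n)$. The contribution of $\mathcal E$ is thus at most

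$$\frac1{2H}\sum_h(\varepsilon T+n\varepsilon\ell_h)\le\varepsilon T+\Gamma\Lambda/\varepsilon .$$

The contribution of $\mathcal E^c$ is at most $T\,\mathbb P(\mathcal E^c)\le2$. ∎

### C.3 The gaps of the incumbents

Split the visits of each period into at most two *parts*, cutting immediately after the period's first win. Call the later wins of the period *regular*.

Every win closes all the user's trials. So the trial behind a regular win lies entirely within the period and faces a single incumbent. On $\mathcal E$, a regular level-$h$ win therefore lowers the incumbent's gap by at least $\delta_h/4$. In particular, $G_t$ is non-increasing within each part.

A level-$h$ *stretch* consists of the visits in one part with $G_t\in(\delta_h,2\delta_h]$. There are at most $2H\Gamma$ stretches, and every visit outside them has $G_t\le\varepsilon$. On $\mathcal E$, each stretch consists of consecutive visits of its user, and

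$$\text{a level-}h\text{ stretch has at most three wins of level}\le h\text{ before its last visit.} \tag{5}$$

Indeed, these wins are regular, and four of them would lower the gap by at least $\delta_h$.

Consider a level-$h$ block beginning at visit $v$. Let $t^+$ be the first round after $t_v$ at which this user's parameter changes, with $t^+=\infty$ if there is none. Call the block *eligible* if both of the following hold.

- **(E1)** We have $v>N_h$, and visits $v-N_h,\dots,v$ lie in one part and have gaps in $(\delta_h,2\delta_h]$.
- **(E2)** We have $t^+-t_v>t_v-t_{v-N_h}$.

Because the schedule is fixed, eligibility is determined before the block's opening coin is tossed.

Assign a best arm to every period, using at most $m$ distinct arms. A *hit* is a trial opened in an eligible block whose challenger is the assigned best arm.

**Lemma 7.** *On $\mathcal E$, the ball added by a hit is never removed.*

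*Proof of Lemma 7.* Suppose a level-$h$ hit opens at visit $v$ and closes at visit $u$. If $t_u\ge t^+$, then (E2) shows that Step 1 marked it overdue before it closed.

Otherwise all its visits lie in one period. The incumbent is unchanged while the trial is open, so the advantage grows by more than $\delta_h$ per visit. On $\mathcal E$, Step 4 cannot close the trial. If the trial reaches the end of its block, its score is at least $\frac34\ell_h\delta_h$, so a win of level at most $h$ occurs. If it closes earlier, the cause is a win of level below $h$, because blocks are nested.

Thus the trial is closed by a win of some level $h'\le h$. By (E1), and since there is no win at visits $v,\dots,u-1$, all of the visits $u-N_{h'},\dots,u$ lie in one level-$h$ stretch. By (5), the previous $N_{h'}$ visits contain at most three level-$h'$ wins. Step 5 therefore makes the ball permanent. ∎

**Lemma 8.** *With probability at least $1-3/T^2$, the event $\mathcal E$ holds and*

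$$\mathcal G\le\varepsilon T+12\lambda^2\Gamma N+12\lambda\Lambda m\,\omega^*/\varepsilon. \tag{6}$$

*Proof of Lemma 8.* For an eligible block, let $w\ge1$ be the number of balls of its assigned best arm just before its opening coin is tossed. Let $\omega$ be the urn size at that moment. The variable $Y=\mathbf 1\{\text{hit}\}/w$ lies in $[0,1]$ and has conditional mean $\pi_h/\omega$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\pi_h/(2\omega)-Y)$ is a supermartingale along the eligible blocks. With probability at least $1-T^{-2}$,

$$\sum_{\text{eligible}}\pi_h/\omega\le2\sum_{\text{eligible}}Y+4\ln T. \tag{7}$$

By Lemma 7, on $\mathcal E$ the $z$-th hit on a given arm has $w\ge z$. At most one eligible block starts in each round, so $\sum Y\le m(1+\ln T)$. Hence $\sum_{\text{eligible}}\pi_h\le6m\lambda\omega^*$.

An eligible level-$h$ block contributes at most $2\delta_h\ell_h=2\Lambda\pi_h/\varepsilon$ to the gaps in its stretch. This gives the last term of (6).

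Now fix a level-$h$ stretch. Apart from its first $2N_h$ visits, every visit lies in a level-$h$ block that starts in the stretch and satisfies (E1). If such a block violates (E2), then $t^+\le T$ and

$$t^+-t_{v-N_h}\ge2(t^+-t_v).$$

The round $t^+$ is the same throughout the stretch. Among violating blocks whose starts $v$ are congruent modulo $N_h$, the positive integer $t^+-t_v$ therefore at least halves from each block to the next. So each residue class contains at most $\lambda$ violating blocks. There are $N_h/\ell_h$ classes of block starts, so these blocks contain at most $\lambda N_h$ visits.

The visits of the stretch that are not yet accounted for thus cost at most $2\delta_h(2+\lambda)N_h\le6\lambda N$. Summing over stretches gives the middle term of (6). Visits outside stretches give the first. ∎

### C.4 The size of the urn

**Lemma 9.** *Let $O$ be the number of trials that become overdue. At most $\lambda T/N_h$ of them have level $h$, so $O\le2\lambda T/N$. On $\mathcal E$,*

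$$\omega^*\le K+6\lambda^2\Gamma+32\lambda\mathcal G/N+O. \tag{8}$$

*Proof of Lemma 9.* Fix a user and a level $h$. For an integer $z\ge1$, consider the trials opened at visits $v\in(zN_h,(z+1)N_h]$, and put $t_*=t_{zN_h}$. For these trials $t_{v-N_h}\le t_*<t_v$.

If one of them is overdue in round $t$, then $t-t_*>2(t_v-t_*)$. The next level-$h$ trial opens after round $t$. So the positive integer $t_v-t_*$ more than doubles from each overdue trial to the next, and the window contains at most $\lambda$ of them. Over all users, at most $T/N_h$ such windows are started. This proves the first claim.

Call a win *reinforcing* if it passes the test in the first item of Step 5. Any $N_h$ consecutive visits of a user contain at most four reinforcing level-$h$ wins.

On $\mathcal E$, a regular level-$h$ win requires $G_t\ge\delta_h/4$. Within the second part of a period, the visits satisfying this inequality form an initial segment. A segment of length $z$ contains at most $4(z/N_h+1)$ reinforcing level-$h$ wins. Including the first win of each period, the number of reinforcing wins is at most

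$$\Gamma+4H\Gamma+\frac4N\sum_t\ \sum_{h:\,\delta_h\le4G_t}\delta_h\ \le\ 5\lambda\Gamma+\frac{32\mathcal G}N .$$

Each makes at most $\lambda$ balls permanent. The only other balls are the $K$ initial ones, the $O$ overdue ones, and at most $nH\le\lambda\Gamma$ balls of open trials. This proves (8). ∎

### C.5 Choice of parameters

**The $T^{2/3}$ bound.** Combine Lemmas 6, 8 and 9, using $\mathcal G\le2T$ in (8) and $N\ge\Lambda/\varepsilon$. This gives

$$\mathbb E R_T\le C\Big[\varepsilon T+\lambda^2\Gamma N+\frac{\lambda^6m}{\varepsilon}\Big(K+\Gamma+\frac TN\Big)\Big]. \tag{9}$$

Let $\bar R=\sqrt{mKT}+(m\Gamma)^{1/3}T^{2/3}$. Since $R_T\le2T$ always, we may assume $\bar R<T$. Then $m\Gamma<T$, and

$$\bar R^2\ge m(K+\Gamma)T,\qquad \bar R^3\ge m\Gamma T^2 .$$

Take $\varepsilon$ to be the power of two in $[\bar R/T,2\bar R/T)$. Take $N$ to be the smallest multiple of $\Lambda/\varepsilon$ that is at least $\bar R/\Gamma$. Then

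$$\varepsilon T\le2\bar R,\qquad \Gamma N\le(1+\Lambda)\bar R,\qquad \frac{m(K+\Gamma)}\varepsilon\le\bar R,\qquad \frac{mT}{\varepsilon N}\le\bar R .$$

Hence (9) is at most $C\lambda^6\bar R$.

**The $\sqrt{K\Gamma T}$ bound.** This is the classical switching rate, which we verify for our arrival model. Run the algorithm without ever adding balls, so that challengers are uniform. Redefine a level-$h$ block to be eligible whenever its first visit has gap in $(\delta_h,2\delta_h]$.

Work on $\mathcal E$. If a hit is followed by another level-$h$ block start in the same stretch, its whole block lies in that stretch. By the argument of Lemma 7, it ends in a win of level at most $h$. By (5), each stretch therefore has at most four hits.

Now $w=1$ and $\omega=K$, so (7) gives $\sum_{\text{eligible}}\pi_h\le20\lambda K\Gamma$. All but the first $\ell_h$ visits of a level-$h$ stretch lie in eligible blocks. As in Lemma 8, and using Lemma 6,

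$$\mathbb E R_T\le C(\varepsilon T+\lambda\Lambda K\Gamma/\varepsilon).$$

If $K\Gamma<T$, take $\varepsilon$ to be the power of two in $[\sqrt{K\Gamma/T},2\sqrt{K\Gamma/T})$. Otherwise use $R_T\le2T$. In both cases $\mathbb E R_T\le C\lambda^4\sqrt{K\Gamma T}$.

The learner chooses the version with the smaller guarantee. This proves Theorem 4. ∎

## Appendix D. Proof of Proposition 5

If $N\ge768\lambda^2\Lambda m/\varepsilon$, substituting (8) into (6) leaves a coefficient of at most $1/2$ on $\mathcal G$. Moving this term to the left and applying Lemma 6 gives

$$\mathbb E R_T=\tilde O\Big(\varepsilon T+\Gamma N+\frac m\varepsilon\big(K+\Gamma+\mathbb E\,O\big)\Big). \tag{10}$$

In each part, let $\bar R$ be the claimed rate, and assume $\bar R<T$. Choose the power of two $\varepsilon\in[\bar R/T,2\bar R/T)$. Let $N$ be the smallest multiple of $768\lambda^2\Lambda m/\varepsilon$ that is at least $\bar R/\Gamma$. Since $\bar R^2\ge m(K+\Gamma)T$, every term of (10) not involving $O$ is $\tilde O(\bar R)$.

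**(a)** Omit Step 1, so that $O=0$. Replace (E2) by the requirement that all visits of the block lie in one period. Under either hypothesis, this is determined when the block starts.

Lemma 7 still holds, because its first case cannot occur. In Lemma 8, at most one block starting in each stretch violates the new requirement. So (6), (8) and (10) remain valid.

**(b)** Keep Step 1. A level-$h$ trial can be overdue only if $\beta\ell_h>N_h$, that is, if $\delta_h<\beta\Lambda/N$. Summing the bound of Lemma 9 over these levels gives $O\le2\lambda\Lambda\beta T/N^2$.

The remaining term of (10) is then $\tilde O(m\beta\Gamma^2T^2/\bar R^3)$. This is $\tilde O(\bar R)$, since $\bar R\ge(m\beta)^{1/4}\sqrt{\Gamma T}$. ∎

## Appendix E. Technical lemmas

**Lemma 10 (maximal Azuma–Hoeffding inequality).** *Let $U_t$ be adapted, and let $\chi_t\in\{0,1\}$ be predictable with $\sum_t\chi_t\le\ell$. Suppose $\mathbb E[e^{zU_t}\mid\text{past}]\le e^{z^2\nu\chi_t/2}$ for all real $z$. Then, for $x>0$,*

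$$\mathbb P\Big(\max_t\Big|\sum_{s\le t}U_s\Big|\ge x\Big)\le2e^{-x^2/(2\nu\ell)}.$$

**Lemma 11.** *If $2\le\kappa\le K$, $1\le S\le\Gamma$ and $\min\{\kappa,S\}\le m$, then $R^*\ge c\min\{T,\sqrt{\kappa ST}\}$, already with one user.*

*Proof of Lemma 11.* Auer et al. (2002, Theorem 5.1 and its proof) show the following, after rescaling rewards to $\{-1,1\}$. For $\kappa\ge2$ arms and horizon $\tau$, there is $\Delta\in(0,1/2]$ such that, if one uniformly chosen arm has mean $\Delta$ and the others have mean $0$, every learner has expected regret at least $c\min\{\tau,\sqrt{\kappa\tau}\}$.

Extra arms known to have mean $0$ do not help. A learner could simulate them by playing one of the $\kappa$ arms and replacing its reward with a fair sign.

Concatenate $S'=\min\{S,T\}$ independent copies, each of length at least $\lfloor T/S'\rfloor$ and with the same $\Delta$. The resulting schedule has at most $S$ periods and at most $\min\{\kappa,S\}$ parameters. Summing the regret over the copies proves the claim. ∎
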